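# Lower Bounds for the Factor-Wise Group Lasso in Sparse Tensor Additive Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse tensor additive regression (STAR) gives each B-spline coefficient tensor its own CP decomposition and puts a group lasso penalty on the factors of every mode. Its published error bound, $n^{-2\kappa/(2\kappa+1)}$ up to a logarithm, assumes an initial value near the truth and a minimum signal strength. For tensors of order $m\ge3$ with one long mode, we show that exact optimization cannot replace the first assumption and that the second cannot be dropped, even with independent covariates. The global minimizer has squared error at least of order $n^{-1/m}$ at every fixed nonzero regression function, under any tuning. Its best worst-case rate is $n^{-2\kappa/(4m\kappa+m-1)}$, up to a factor $(\log n)^{1/(2m)}$. For rank at least three, we construct regression functions at which every sparse iterate of alternating minimization has squared error at least of order $n^{-2\kappa/(4\kappa+1)}$, whatever the initialization, tuning and stopping time.

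## 1 Introduction

Covariates in imaging and online advertising often form an array, and their effects need not be linear. For such data, Hao et al. (2021) introduced the STAR model
$$y_i=T^*(X_i)+\epsilon_i,\qquad T^*(X)=\sum_J f_J(X_J),\qquad i=1,\dots,n,$$
where $J$ runs over the entries of an $m$-way tensor. They expand each $f_J$ in $d$ B-splines, constrain each of the $d$ coefficient tensors to have CP rank at most $R$, and penalize the factors of each mode by a group lasso.

For components of smoothness $\kappa$, they state that alternating minimization reaches squared error $n^{-2\kappa/(2\kappa+1)}$, up to a logarithm. The statement has two side conditions. The algorithm starts near the true factors, with tuning that depends on the distance to them, and the nonzero signals are bounded away from zero. Convex estimators for sparse additive models reach this rate with neither condition (Raskutti et al., 2012; Tan and Zhang, 2019). One might therefore hope to remove the first condition by studying the global minimizer, and the second by a finer analysis of the iterates.

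We show that both routes are closed. The table gives squared $L^2$ errors, omitting logarithms.

| Estimator | Regression function | Error | $m=3$, $\kappa=2$ |
|---|---|---|---|
| Iterates, as stated by Hao et al. | under their conditions | $\lesssim n^{-2\kappa/(2\kappa+1)}$ | $n^{-4/5}$ |
| Global minimizer (Theorem 2) | any nonzero function | $\gtrsim n^{-1/m}$ | $n^{-1/3}$ |
| Global minimizer, best tuning (Theorem 3) | worst case | $\asymp n^{-2\kappa/(4m\kappa+m-1)}$ | $n^{-2/13}$ |
| Any sparse iterate (Theorem 4) | worst case | $\gtrsim n^{-2\kappa/(4\kappa+1)}$ | $n^{-4/9}$ |

The lower bounds hold simultaneously over the tuning parameters, so they cover cross-validation and oracle tuning. In these settings STAR is polynomially less accurate than a sparse additive fit that ignores the tensor structure.

Two mechanisms are responsible. First, the penalty grows like the $m$-th root of the size of the fit, and a single B-spline suffices to interpolate the whole sample. A tuning parameter large enough to prevent this causes a large bias. Second, the rank constraint can force every accurate fit to contain large terms that cancel. The block updates then face an ill-conditioned design, although the covariates are independent.

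### 1.1 Other related work

Penalties on CP factors go back at least to Zhou et al. (2013). Upper bounds for global minimizers of such criteria are given by Zhou et al. (2020, 2024) and, for matrices, by Maly (2021). The mismatch in homogeneity between a factorization and its penalty is discussed by Haeffele and Vidal (2015). The preprint arXiv:2612.39497 studies the penalty induced by a lasso on the factors, and shows that zero is a strict local minimizer. Our comparison with an interpolant is related to the null consistency condition of Zhang and Zhang (2012). We know of no earlier lower bound showing that a factor-penalized tensor estimator misses the minimax rate under every tuning.

Foygel and Srebro (2011), Dalalyan et al. (2017) and Zhang et al. (2017) prove slow rates for the lasso and other separable penalties by constructing nearly collinear designs. Theorem 4 borrows their idea of collinear columns with cancelling coefficients. The difference is that our covariates are independent and the statistician may choose the other factors freely, so the collinearity has to be forced. We force it with a tensor adapted from a known form of border rank three (Buczyński and Landsberg, 2014); see de Silva and Lim (2008) on CP degeneracy.

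Our bound on the cost of interpolation is an $\ell_1$ quotient property in the sense of Wojtaszczyk (2010). The poor prediction of sparse interpolants in linear models is studied by Chatterji and Long (2022).

### 1.2 Notations and structure

Write $[k]=\{1,\dots,k\}$ and $\ell=\log n$. The outer product is $\circ$, and $e_j$ is a coordinate vector. For tensors, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_1$ the entrywise $\ell_1$ norm. We use $P_n$, $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical mean, inner product and norm. The population mean $P$ and norm $\|\cdot\|_2$ treat their argument as fixed. Constants, including those in $\lesssim$ and $\asymp$, depend only on the fixed quantities $m,R,s,q,\kappa,L,a,c_0$ introduced below. All statements are for sufficiently large $n$.

Section 2 gives the model, Section 3 the estimators and Section 4 the results. All proofs are in the appendix.

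## 2 Sparse Tensor Additive Model

Fix integers $m\ge3$, $R\ge1$, $s\ge4R$ and $q\ge2$, and numbers $\kappa\in(1/2,q]$, $L>0$ and $a\in(0,1/2]$. The next condition is assumed throughout.

**Condition 1 (Design and noise).** The entries of $X_1,\dots,X_n\in[0,1]^{p_1\times\cdots\times p_m}$ are independent and uniform. The $\epsilon_i$ are independent standard normal variables, independent of the covariates. The dimensions satisfy $s\le p_k\le n^{1/a}$ for all $k$, and $p_m\ge n^{1+a}$.

Let $\psi_1,\dots,\psi_d$ be the B-splines of order $q$ on $[0,1]$ with equally spaced knots, normalized to sum to one. We allow any integer $d$ with $q\le d\le n^{1-a}$.

For a tensor-valued function $F=(f_J)$ on $[0,1]$, put $T_F(X)=\sum_Jf_J(X_J)$. A parameter $b=(b_1,\dots,b_m)$ has blocks $b_k=(\beta_{khr})_{h\in[d],r\in[R]}$ with $\beta_{khr}\in\mathbb R^{p_k}$. It defines
$$B_h=\sum_{r=1}^R\beta_{1hr}\circ\cdots\circ\beta_{mhr},\qquad F_b=\sum_{h=1}^dB_h\psi_h,\qquad T_b=T_{F_b}.$$

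The truth is $T^*=T_F$, with $F$ in one of two classes.

- $\mathcal F_0$ consists of all $F$ with $f_J=0$ for $J\notin[s]^m$, and with $\int f_J=0$ and $\|f_J\|_\infty\le L$ for all $J$.
- $\mathcal F_\kappa$ consists of the $F\in\mathcal F_0$ with two further properties. Each $f_J$ has Hölder norm $\|f_J\|_{C^\kappa}\le L$. For every $d\ge q$, there is a parameter $b^*$ whose factors are supported on $[s]$, have entries bounded by $L$, and satisfy $\sup_x\|F_{b^*}(x)-F(x)\|_F\le Ld^{-\kappa}$.

**Remark.** The class $\mathcal F_\kappa$ expresses the smoothness, centering, rank, sparsity and boundedness assumptions of Hao et al. It omits their lower bounds on nonzero signals.

## 3 Estimation

Let $\vartheta_{kj}=(\beta_{khrj})_{h,r}$ collect the coefficients of slice $j$ in mode $k$. Put $A_k=\sum_j\|\vartheta_{kj}\|_2$ and $S_k=\{j:\vartheta_{kj}\ne0\}$. For $\lambda_1,\dots,\lambda_m>0$, the STAR criterion is
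$$Q(b)=\|y-T_b\|_n^2+\sum_{k=1}^m\lambda_kA_k.$$
The error of $b$ is $\delta(b)=\|T_b-T^*\|_2$.

**Global minimizers.** Let $\mathcal G_d$ be the set of $b$ that minimize $Q$ for some $\lambda_1,\dots,\lambda_m>0$ and have $|S_k|\le n$ for all $k$.

The last requirement only breaks ties. Suppose a minimizer has $|S_k|>n$. The contributions of these slices to the vector of fitted values then satisfy a linear relation, with coefficients $w_j$. Multiplying $\vartheta_{kj}$ by $1+tw_j$ preserves the loss. The penalty is affine in $t$, hence constant by minimality, until some slice vanishes. Repeating this step gives a minimizer in $\mathcal G_d$ for the same tuning.

Put
$$\lambda=(\lambda_1\cdots\lambda_m)^{1/m},\qquad A(b)=(A_1\cdots A_m)^{1/m}.$$
The penalty is at least $m\lambda A(b)$, and rescaling the blocks attains this value without changing $T_b$. Hence every minimizer of $Q$ also minimizes
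$$\|y-T_b\|_n^2+m\lambda A(b).\tag{1}$$

**Iterates.** Let $\mathcal U_{d,K}$ be the set of $b$ such that $\prod_k|S_k|\le K$ and, for some $\lambda_m>0$, the block $b_m$ minimizes $Q$ given the other blocks.

When the blocks are updated in turn, the output of every sweep has this minimizing property. So does every fixed point and every local minimizer. The number $K$ bounds how many covariate entries are selected. The analysis of Hao et al. keeps the iterates in a set where $K$ is bounded.

## 4 Theory

We first give a general property of global minimizers, then derive their rates, and finally treat the iterates. Define
$$M=(nd)^{1/(2m)},\qquad \zeta=\sqrt{\ell/(nd)}=\sqrt\ell\,M^{-m}.$$

### 4.1 A general property of accurate minimizers

**Proposition 1.** Let $F\in\mathcal F_0$. With probability at least $1-1/n$, the following holds for all $d$ and all $b\in\mathcal G_d$. If $\delta(b)\le\ell^{-5}$, then the corresponding tuning and $A=A(b)$ satisfy
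$$\lambda\gtrsim 1/M,\qquad \zeta A^m\lesssim\lambda A/\ell,\qquad \lambda A\lesssim\delta(b)+\sqrt{\ell/n}.$$

Thus even modest accuracy requires a large tuning parameter, and the penalty then bounds the error from below.

### 4.2 Application to the STAR estimator

**Theorem 2 (Every regression function).** Let $F\in\mathcal F_0$ satisfy $\|T^*\|_2\ge c_0>0$. With probability at least $1-1/n$, for all $d$ and all $b\in\mathcal G_d$,
$$\delta(b)^2\gtrsim\min\Big\{\Big(\frac{d^{m-1}}n\Big)^{1/m},\ \ell^{-10}\Big\}.$$
In particular, $\delta(b)^2\gtrsim n^{-1/m}$.

**Remark.** Theorem 2 includes strong signals that the model represents exactly. For $m=3$, $\kappa=2$ and the choice $d\asymp n^{1/5}$ of Hao et al., the bound is $n^{-1/5}$. Their theorem concerns iterates started near the truth, so it is not contradicted. However, an iterate with the accuracy they state cannot belong to $\mathcal G_d$.

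**Theorem 3 (Worst-case rate).** Let $r_n=n^{-2\kappa/(4m\kappa+m-1)}$.

1. There is $F\in\mathcal F_\kappa$, depending on $n$, such that with probability at least $1-1/n$ we have $\delta(b)^2\gtrsim r_n$ for all $d$ and all $b\in\mathcal G_d$.
2. Take $d=\lceil n^{1/(4m\kappa+m-1)}\rceil$ and $\lambda_1=\dots=\lambda_m=C_1\zeta^{1/m}$, with $C_1$ a large constant. For each $F\in\mathcal F_\kappa$, with probability at least $1-1/n$, every minimizer of $Q$ has $\delta(b)^2\lesssim r_n\ell^{1/(2m)}$.

The exponent in $r_n$ stays below $1/(2m)$ however smooth the components are.

### 4.3 Application to alternating minimization

**Theorem 4 (Every sparse iterate).** Let $R\ge3$ and $1\le K\le\sqrt{p_m/n}/\ell$. There is $F\in\mathcal F_\kappa$, depending on $n$ and $K$, such that with probability at least $1-1/n$, for all $d$ and all $b\in\mathcal U_{d,K}$,
$$\delta(b)^2\gtrsim(nK^2)^{-2\kappa/(4\kappa+1)}.$$

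**Remark.** Apart from sparsity, the blocks $b_1,\dots,b_{m-1}$ are arbitrary and may equal the true factors. For $K=n^{o(1)}$, therefore, no initialization, tuning sequence or stopping rule reaches even the rate $n^{-1/2}$ over $\mathcal F_\kappa$. We do not claim matching upper bounds for Theorems 2 and 4, and we do not treat $m=2$.

## Appendix

### A1 Properties of B-splines and supporting lemmas

We use three standard facts (DeVore and Lorentz, 1993, Chapters 5 and 7).

- **(S1)** The $\psi_h$ are nonnegative and sum to one. Their supports have length $\asymp1/d$. For uniform $U$, both $E\psi_h(U)$ and $\operatorname{Var}\psi_h(U)$ are $\asymp1/d$.
- **(S2)** For $g=\sum_hc_h\psi_h$ and any interval $I$, we have $\sum_{h:\operatorname{supp}\psi_h\subset I}c_h^2\lesssim d\int_Ig^2$.
- **(S3)** There are linear functionals $c_h(\cdot)$ with $|c_h(g)|\le C_q\sup_{\operatorname{supp}\psi_h}|g|$ and $\|g-\sum_hc_h(g)\psi_h\|_\infty\lesssim\|g\|_{C^\kappa}d^{-\kappa}$.

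We also use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Take independent positive semidefinite $\nu\times\nu$ matrices of norm at most $B$, whose expected sum has smallest eigenvalue at least $\mu$. Their sum has smallest eigenvalue at least $\mu/2$, except with probability at most $\nu e^{-\mu/(8B)}$.

For a parameter $b$, write $\Delta=T_b-T^*$, $\delta=\delta(b)$ and $\Gamma=\int F_b$. Independence of the covariates gives
$$\delta^2=(PT_b)^2+\int_0^1\|F_b-\Gamma-F\|_F^2.\tag{2}$$
The constant tensor $\Gamma$ need not be small, because an additive model identifies its components only up to constants.

**Lemma 5.** Every $b$ satisfies $\sum_h\|B_h\|_1^{2/m}\le A(b)^2$. Consequently $\sum_h\|B_h\|_1\le A(b)^m$, and the $t$-th largest of the $\|B_h\|_1$ is at most $A(b)^mt^{-m/2}$.

*Proof.* Subadditivity of $x^{2/m}$, Hölder's inequality and Minkowski's inequality give
$$\sum_h\|B_h\|_1^{2/m}\le\sum_{h,r}\prod_k\|\beta_{khr}\|_1^{2/m}\le\prod_k\Big(\sum_{h,r}\|\beta_{khr}\|_1^2\Big)^{1/m}\le\prod_kA_k^{2/m}.\qquad\blacksquare$$

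For $\xi\in\{\epsilon,T^*\}$, let $Z_h^\xi$ be the tensor with entries $(P_n-P)\{\xi\,\bar\psi_h(X_J)\}$, where $\bar\psi_h=\psi_h-\int\psi_h$. Note that $\sum_hZ_h^\xi=0$.

**Lemma 6.** Let $F\in\mathcal F_0$. With probability at least $1-1/n$, the following hold for all $d$ and all indices.

(a) $|(P_n-P)(\xi\xi')|\lesssim\sqrt{\ell/n}$ for $\xi,\xi'\in\{1,\epsilon,T^*\}$.

(b) $|(P_n-P)\{\xi\psi_h(X_J)\}|\lesssim\zeta$ for $\xi\in\{1,\epsilon,T^*,\psi_{h'}(X_{J'})\}$. The entries of $Z_h^\epsilon$ and $Z_h^{T^*}$ are also $O(\zeta)$.

(c) $|\langle Z_h^\xi,u_1\circ\cdots\circ u_m\rangle|\lesssim\sqrt{\ell/d}$ for $\xi\in\{\epsilon,T^*\}$ and all unit vectors $u_k$ with at most $n$ nonzero entries.

(d) For every $\Omega\subset[p_1]\times\cdots\times[p_{m-1}]$ with $|\Omega|\le\sqrt{p_m/n}/\ell$, and every $w\in\mathbb R^{[n]\times\Omega}$,
$$\frac1{p_m}\sum_{j=1}^{p_m}\Big(\sum_{i\in[n],\,\omega\in\Omega}w_{i\omega}\psi_h(X_{i,(\omega,j)})\Big)^2\gtrsim\frac{\|w\|_2^2}d.$$

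*Proof.* Parts (a) and (b) follow from Bernstein's inequality and a union bound over polynomially many indices. In (b), the $k$-th absolute moments are $\lesssim k!\,C^k/d$, and $\ell/n\le\zeta$. We may also assume $\max_i|\epsilon_i|\lesssim\sqrt\ell$.

(c) Take a $1/(2m)$-net of the unit sphere on each possible support. At the cost of a factor two, it suffices to treat $e^{Cn\ell}$ fixed tensors $U$ with $\|U\|_F=1$.

The entries with $J\in[s]^m$ or $|U_J|>n^{-1/2}$ have total absolute value $O(\sqrt n)$. By (b), they contribute $O(\sqrt n\zeta)=O(\sqrt{\ell/d})$.

For the other entries, condition on the noise and on the covariates indexed by $[s]^m$. The variables $n^{-1}\xi_iU_J\bar\psi_h(X_{iJ})$ are then independent and centered. Their total variance is $O(1/(nd))$, and each is $O(n^{-3/2}\sqrt\ell)$. Bernstein's inequality bounds their sum by $O(\sqrt{\ell/d}+\ell^{3/2}n^{-1/2})=O(\sqrt{\ell/d})$, with failure probability $e^{-2Cn\ell}$. A union bound completes this part.

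(d) Fix $h$ and a nonempty $\Omega$, and let $\nu=n|\Omega|$. The vectors $z_j=(\psi_h(X_{i,(\omega,j)}))_{i,\omega}$ are independent, and $Ez_jz_j^\top\succeq(c/d)I$ by (S1).

The scalar Chernoff bound gives $\|z_j\|_2^2\le C\nu/d$ except with probability $e^{-n^a}$. Replace $z_j$ by zero on the exceptional event. This can only decrease $\sum_jz_jz_j^\top$, and it changes $Ez_jz_j^\top$ by at most $\nu e^{-n^a}=o(1/d)$ in norm.

The matrix Chernoff bound now gives the claim, except with probability $\nu e^{-c'p_m/\nu}\le\nu e^{-c'|\Omega|\ell^2}$. There are only $e^{O(|\Omega|\ell)}$ sets of each size, so a union bound applies. $\blacksquare$

The rest of the appendix is deterministic on the event of Lemma 6. Lemmas 5 and 6(b) give
$$|(P_n-P)(\xi T_b)|\lesssim\zeta A(b)^m,\qquad\xi\in\{\epsilon,T^*\}.\tag{3}$$

### A2 Proof of Proposition 1

**Step One: interpolation is cheap.** Let $\Psi$ be the $n\times p_m$ matrix with entries $\psi_1(X_{i,(1,\dots,1,j)})$. Lemma 6(d) gives $\Psi\Psi^\top\succeq c(p_m/d)I$. The minimum-norm solution of $\Psi w=y$ therefore satisfies
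$$\|w\|_1\le\sqrt{p_m}\,\|w\|_2\lesssim\sqrt{nd}\,\|y\|_n\lesssim M^m.$$
The parameter whose only term is $B_1=e_1\circ\cdots\circ e_1\circ w$ has zero loss and $A\lesssim M$. Comparing $b$ with it in (1) gives
$$\|y-T_b\|_n^2+m\lambda A\lesssim\lambda M.\tag{4}$$
In particular, $A\lesssim M$.

**Step Two: an accurate fit absorbs little noise.** We claim that
$$|(P_n-P)(\xi T_b)|\lesssim1/\ell,\qquad \xi\in\{\epsilon,T^*\}.\tag{5}$$
Let $h_0$ minimize $\|B_h\|_1$, and put $D_h=B_h-B_{h_0}$. Since the $Z_h^\xi$ sum to zero,
$$(P_n-P)(\xi T_b)=(PT_b)(P_n-P)\xi+\sum_h\langle D_h,Z_h^\xi\rangle.$$
The first term is $O(\sqrt{\ell/n})$ by (2) and Lemma 6(a).

Order the indices $h$ by decreasing $\|B_h\|_1$, and let $t=\lceil\ell^3\rceil$. We have $\|D_h\|_1\le2\|B_h\|_1$. By Lemma 5 and $m\ge3$, the indices after the first $t$ contribute at most
$$C\zeta M^m\sum_{u>t}u^{-m/2}\lesssim\sqrt{\ell/t}\le1/\ell.$$

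For each remaining index, split $D_h=D_h^{\rm in}+D_h^{\rm out}$ into its parts on and off $[s]^m$. Apply (S2) to $F_b-\Gamma=\sum_h(B_h-\Gamma)\psi_h$ on the supports of $\psi_h$ and $\psi_{h_0}$. Since $F$ is bounded and vanishes off $[s]^m$, (2) gives
$$\|D_h^{\rm in}\|_F\lesssim1+\sqrt d\,\delta,\qquad\|D_h^{\rm out}\|_F\lesssim\sqrt d\,\delta.$$
By Lemma 6(b), $D_h^{\rm in}$ contributes $O(\sqrt{\ell/n})$.

The mode-$k$ fibers of $D_h^{\rm out}$ span a space of dimension at most $2R+s$, consisting of vectors supported on $S_k$. Expand $D_h^{\rm out}$ in products of orthonormal bases of these spaces. There are boundedly many terms, and $|S_k|\le n$. So Lemma 6(c) bounds its contribution by $O(\delta\sqrt\ell)$.

The first $t$ indices thus contribute $O\{t\sqrt\ell\,(\delta+n^{-1/2})\}=O(1/\ell)$. This proves (5).

**Step Three: conclusion.** By (5) and Lemma 6(a),
$$\|y-T_b\|_n^2\ge\|\epsilon\|_n^2-2\langle\epsilon,\Delta\rangle_n\ge1/2.$$
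Hence (4) gives $\lambda\gtrsim1/M$.

Differentiating (1) along a rescaling of $b_1$ gives $\lambda A=2\langle y-T_b,T_b\rangle_n$. Therefore
$$\begin{aligned}\lambda A/2&=\langle\epsilon,T_b\rangle_n-\|\Delta\|_n^2-\langle\Delta,T^*\rangle_n\\&\le(P_n-P)\{(\epsilon-T^*)T_b\}+C\delta+C\sqrt{\ell/n}.\end{aligned}\tag{6}$$
Inserting (5) gives $\lambda A\lesssim1/\ell$, so $A\lesssim M/\ell$. It follows that
$$\zeta A^{m-1}/\lambda\lesssim\sqrt\ell\,(A/M)^{m-1}\lesssim1/\ell,$$
which is the second claim. By (3), the first term on the last line of (6) is now $O(\lambda A/\ell)$. Absorbing it into the left side gives the third claim. $\blacksquare$

### A3 Proof of Theorem 2

We may assume $\delta\le\ell^{-5}$. Choose $J$ with $\|f_J\|_2\ge c_1:=c_0s^{-m/2}$. Let $\pi$ be the measure of $\{x:|f_J(x)+\Gamma_J|\ge c_1/2\}$. For independent uniform $U$ and $U'$,
$$2c_1^2\le E\{f_J(U)-f_J(U')\}^2\le c_1^2+8L^2\pi,$$
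so $\pi\gtrsim1$.

By (2) and Chebyshev's inequality, $|(F_b)_J|\ge c_1/4$ on a set of measure at least $\pi/2$. By (S1), this set is covered by the supports of those $\psi_h$ with $|(B_h)_J|\ge c_1/4$. There are thus $\gtrsim d$ such indices, and Lemma 5 gives $A\gtrsim\sqrt d$.

Proposition 1 now yields
$$(d^{m-1}/n)^{1/(2m)}=\sqrt d/M\lesssim\lambda A\lesssim\delta+\sqrt{\ell/n}.$$
The last term is negligible compared with the left side. $\blacksquare$

### A4 Two hard regression functions

For $i=1,2,3$, let $\Lambda_i=\{iR+1,\dots,(i+1)R\}$ and $E_i=\sum_{j\in\Lambda_i}e_j^{\circ m}$. These tensors serve to determine the unknown constant $\Gamma$.

**Lemma 7.** Suppose $H_1,H_2,H_3$ have CP rank at most $R$, and $\|H_i-\Gamma-E_i\|_F\le\eta\le1/32$ for some tensor $\Gamma$ and all $i$. Then $\|\Gamma\|_F\lesssim\eta$.

*Proof.* Unfold all tensors along the first mode. For $i\ne i'$, the matrix $E_i-E_{i'}$ has $2R$ singular values equal to one. So $H_i-H_{i'}$ has rank exactly $2R$, with nonzero singular values at least $1/2$. By a dimension count, its column space contains that of $H_i$.

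A unit vector $u$ in the column space of $H_i$ is therefore $(H_i-H_{i'})v$ with $\|v\|_2\le2$. Its part outside $\Lambda_i\cup\Lambda_{i'}$ has norm at most $4\eta$. Using both choices of $i'$, its part outside $\Lambda_i$ has norm at most $8\eta$.

Let $\Pi_i$ set the rows in $\Lambda_i$ to zero. Then
$$\|\Pi_i\Gamma\|_F\le\eta+8\eta\|H_i\|_F\le\eta+8\eta(\|\Gamma\|_F+\sqrt R+\eta).$$
The claim follows from $\|\Gamma\|_F\le\|\Pi_1\Gamma\|_F+\|\Pi_2\Gamma\|_F$. $\blacksquare$

For $R\ge3$ and $0<\gamma\le1$, write $\mathbf e=e_1^{\circ(m-3)}$, omitted when $m=3$. Define a tensor of rank at most $R$ by
$$\begin{aligned}V_\gamma={}&(e_1+\gamma e_2)\circ e_1\circ\mathbf e\circ(e_1+e_3)+(e_1+\gamma e_3)\circ e_2\circ\mathbf e\circ(e_2+e_3)\\&-e_1\circ(e_1+e_2)\circ\mathbf e\circ e_3+\sum_{j=4}^Re_j\circ e_j\circ\mathbf e\circ e_j.\end{aligned}$$
Viewed as matrices, its slices in mode $m$ are
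$$(e_1+\gamma e_2)e_1^\top,\quad(e_1+\gamma e_3)e_2^\top,\quad\gamma(e_2e_1^\top+e_3e_2^\top),\quad e_je_j^\top\ \ (4\le j\le R).$$
The third slice is small. The next lemma shows that an accurate fit must nevertheless build it from large terms.

**Lemma 8.** There is $\eta_1>0$, depending only on $R$, with the following property. Let $\gamma\le\eta_1$, and let $B=\sum_{r=1}^Rv_r\circ\beta_r$, where each $v_r$ is an $(m-1)$-way tensor of rank at most one. If $\|B-V_\gamma\|_F\le\eta_1\gamma$, then
$$\sum_r|\beta_{r3}|\,\|v_r\|_F\ge1/(8\sqrt R).$$

*Proof.* Restrict to the indices $[R]\times[R]\times\{1\}^{m-3}\times[R]$. This can only decrease $\|v_r\|_F$, and it makes each $v_r$ a matrix of rank at most one.

Let $Y_j$ be slice $j$ of $B$, divided by $\gamma$ when $j=3$. Each $Y_j$ is within $2\eta_1$ of the corresponding member of the orthogonal system
$$e_1e_1^\top,\quad e_1e_2^\top,\quad e_2e_1^\top+e_3e_2^\top,\quad e_je_j^\top\ \ (j\ge4).$$
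For small $\eta_1$, it follows that $\|\sum_jx_jY_j\|_F\ge\|x\|_2/2$ for all $x$. The $R$ independent matrices $Y_j$ lie in the span of $v_1,\dots,v_R$, so the two spans coincide. Write $v_r=\sum_jx_{rj}Y_j$, where $\|x_r\|_2\le2\|v_r\|_F$.

Consider the submatrix with rows $\{2,3\}$ and columns $\{1,2\}$. For $Y_3$, its smallest singular value is at least $1/2$. For every other $Y_j$, its norm is at most $2\gamma$. For $v_r$, it is singular. Hence
$$|x_{r3}|\le4\gamma\|x_r\|_1\le8\sqrt R\,\gamma\|v_r\|_F.$$
Finally, comparing coefficients of $Y_3$ in $\gamma Y_3=\sum_r\beta_{r3}v_r$ gives $\gamma=\sum_r\beta_{r3}x_{r3}$. The claim follows. $\blacksquare$

We now build the functions. Let $\tau\in(0,1/2)$ be a constant, chosen in Section A5 in terms of $m$ and $q$ only. Fix a smooth $\phi$ supported in $(0,\tau)$ with $0\le\phi\le4/\tau$ and $\int\phi=1$, and equal to one on some open interval. Inside that interval, fix disjoint closed intervals $I_1,\dots,I_5$ of positive length. For $i\le4$, fix a smooth $g_i$ supported in $I_i$, with mean zero and equal to one on a subinterval.

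For an integer $N\ge1$, put $\gamma=N^{-\kappa}$. Split $I_5$ into $2N$ equal cells. Let $w_N$ vanish outside $I_5$ and equal, on each cell, a horizontally rescaled copy of one fixed nonzero smooth bump with mean zero. The Hölder norm of $\gamma w_N$ is bounded uniformly in $N$. With $E_0=(e_1-e_2)\circ e_1^{\circ(m-1)}$, define
$$F^{(1)}=\alpha\Big\{(1-\phi)E_0+\gamma\sum_{i=1}^3g_iE_i+\gamma w_Ne_1^{\circ m}\Big\},$$
$$F^{(2)}=\alpha\Big\{g_4V_\gamma+\sum_{i=1}^3g_iE_i+\gamma w_Ne_1^{\circ m}\Big\}\qquad(R\ge3).$$

**Lemma 9.** For a small constant $\alpha>0$, both functions belong to $\mathcal F_\kappa$ for all $N$. Let $F$ be either one, let $N$ be large and let $\eta>0$ be a sufficiently small constant. Then every parameter $b$ with $\delta(b)\le\eta\gamma$ satisfies:

1. $d\ge N$;
2. $\int\|F_b-F\|_F^2\lesssim\delta^2$;
3. if $F$ equals a tensor $V$ on a fixed interval $I$, then $\|B_h-V\|_F\lesssim\delta$ for at least $|I|d/2$ indices $h$.

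The implied constants do not depend on $N$ or $\eta$.

*Proof.* Each summand of $F$ is a scalar function with mean zero times a tensor of rank at most $R$ with bounded factors supported on $[s]$. The supports of the scalar functions are separated by fixed gaps. So for $d$ above a constant $d_0$, each coefficient tensor given by (S3) involves only one summand. For $d\le d_0$, take $b^*=0$. All bounds defining $\mathcal F_\kappa$ hold once $\alpha$ is small.

If $d<N$, then $(F_b-\Gamma)_{1\dots1}$ is a polynomial of degree less than $q$ on at least $N$ cells of $I_5$. The bump is not a polynomial, so each such cell contributes $\gtrsim\gamma^2/N$ to (2). This contradicts $\delta\le\eta\gamma$ for small $\eta$, and proves part 1.

An interval $I$ contains the supports of $|I|d-O(1)$ B-splines. If $F=V$ on $I$, then (2), (S2) and Markov's inequality give
$$\|B_h-\Gamma-V\|_F\lesssim\delta$$
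for at least $|I|d/2$ indices. Choose one such index on each of the intervals where $g_1$, $g_2$ and $g_3$ equal one. Apply Lemma 7 after dividing by $\alpha\gamma$ for $F^{(1)}$, or by $\alpha$ for $F^{(2)}$. It gives $\|\Gamma\|_F\lesssim\delta$, and parts 2 and 3 follow. $\blacksquare$

### A5 Proof of Theorem 3

Compare a minimizer $b$ with any $b'$ in (1), and write $A'=A(b')$. By (3),
$$\|\Delta\|_n^2+m\lambda A\le\|T_{b'}-T^*\|_n^2+m\lambda A'+C\zeta(A^m+A'^m).\tag{7}$$

**Lower bound.** Take $F=F^{(1)}$ and $N=\lceil(C_2n)^{1/(4m\kappa+m-1)}\rceil$, with $C_2\ge1$ chosen below. Suppose that $b\in\mathcal G_d$ has $\delta\le\eta\gamma$. Both Proposition 1 and Lemma 9 apply.

On $[1/2,1]$ we have $F=\alpha E_0$. So at least $d/4$ indices have $\|B_h\|_1\ge\alpha$, and Lemma 5 gives
$$A\ge\alpha^{1/m}\sqrt d/2.$$

Define $b'$ by $B_h'=-\alpha c_h(\phi)E_0$, splitting the magnitude of each scalar equally among the $m$ factors. At most $2\tau d$ of the $c_h(\phi)$ are nonzero, and each is at most $4C_q/\tau$ in absolute value. Hence
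$$A'\le C_{m,q}\,\alpha^{1/m}\tau^{1/2-1/m}\sqrt d.$$
Since $m\ge3$, we can fix $\tau$ with $C_{m,q}\tau^{1/2-1/m}\le1/4$. Then $A'\le A/2$.

The entries of $E_0$ sum to zero, so $\alpha(1-\phi)E_0$ and $-\alpha\phi E_0$ define the same regression function. Thus $\|T_{b'}-T^*\|_\infty\lesssim\gamma+d^{-\kappa}\lesssim\gamma$.

By Proposition 1, the last term in (7) is $O(\lambda A/\ell)$. So (7) gives $\lambda A\lesssim\gamma^2$. Together with $\lambda\gtrsim1/M$ and $d\ge N$, this yields
$$(N^{m-1}/n)^{1/(2m)}\le\sqrt d/M\lesssim\lambda A\lesssim N^{-2\kappa}.$$
That is, $N^{4m\kappa+m-1}\le Cn$, with $C$ independent of $C_2$. This is false for $C_2>C$. Hence $\delta^2>\eta^2\gamma^2\gtrsim r_n$.

**Upper bound.** For the stated $d$, we have $\sqrt d/M\asymp d^{-2\kappa}\asymp r_n$. Hence $\lambda\sqrt d\asymp r_n\ell^{1/(2m)}$, and
$$\zeta d^m\asymp\sqrt\ell\,d^{m/2-2m\kappa}=o(r_n),\tag{8}$$
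because $2\kappa(m-1)>m/2$.

Comparison with the zero parameter gives $\lambda A\le\|y\|_n^2\lesssim1$. Therefore $\zeta A^{m-1}\lesssim\zeta\lambda^{1-m}=C_1^{-m}\lambda$. For large $C_1$, the term $C\zeta A^m$ in (7) is at most $\lambda A$.

Take $b'=b^*$, so that $A'\lesssim\sqrt d$. Then (7) and (8) give
$$\|\Delta\|_n^2+\lambda A\lesssim\lambda\sqrt d,$$
and in particular $A\lesssim\sqrt d$. By Lemmas 5 and 6(b),
$$|(P_n-P)(T_b-T_{b^*})^2|\lesssim\zeta(A^m+A'^m)^2\lesssim\zeta d^m=o(r_n).$$
Since $\|T_{b^*}-T^*\|_\infty^2\lesssim r_n$, we conclude that $\delta^2\lesssim r_n\ell^{1/(2m)}$. $\blacksquare$

### A6 Proof of Theorem 4

Take $F=F^{(2)}$ and $N=\lceil(C_3nK^2)^{1/(4\kappa+1)}\rceil$, with $C_3\ge1$ chosen below. Suppose that $b\in\mathcal U_{d,K}$ has $\delta\le\eta\gamma$. Lemma 9 gives $d\ge N$, so
$$K\gamma^2\le C_3^{-1/2}\sqrt{d/n}\le n^{-a/2}.\tag{9}$$
Write $\rho=y-T_b$ for the residual. Put $v_{hr}=\beta_{1hr}\circ\cdots\circ\beta_{m-1,hr}$ and $W^2=\sum_{h,r}\|v_{hr}\|_F^2$. We derive incompatible bounds on $\lambda_m\|\vartheta_{m3}\|_2$.

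**Step One: the weak slice has large coefficients.** By Lemma 9, there are $\gtrsim d$ indices with $\|B_h-\alpha V_\gamma\|_F\lesssim\eta\gamma$. For small $\eta$, Lemma 8 applies to each such $B_h/\alpha$. The Cauchy–Schwarz inequality gives
$$W\|\vartheta_{m3}\|_2\ge\sum_{h,r}|\beta_{mhr3}|\,\|v_{hr}\|_F\gtrsim d.\tag{10}$$
In particular $S_m$ is nonempty. So the $v_{hr}$ are supported on a common set $\Omega$ of at most $K$ indices.

**Step Two: empirical norms.** Let $G=\sum_hG_h\psi_h$ be a tensor-valued spline with at most $K+s^m$ nonzero entries and $\int\|G\|_F^2\lesssim\gamma^2$. By (S2), $\sum_h\|G_h\|_F^2\lesssim d\gamma^2$.

Lemma 6(b) gives $P_n\psi_h(X_J)\lesssim1/d$. By Jensen's inequality, entry $J$ of $G$ therefore has squared empirical norm $\lesssim d^{-1}\sum_h(G_h)_J^2$. Summing over entries, and using Lemma 6(b) for the noise, we obtain
$$\|T_G\|_n\lesssim\sqrt K\gamma,\qquad|\langle\epsilon,T_G\rangle_n|\lesssim\zeta\sum_h\|G_h\|_1\lesssim\gamma\sqrt{K\ell}\,\sqrt{d/n}.\tag{11}$$
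By Lemma 9, this applies to $G=F_b-F_{b^*}$. Hence $\|\Delta\|_n\lesssim\sqrt K\gamma=o(1)$ and $\|\rho\|_n\ge1/2$.

**Step Three: the tuning parameter is large.** Optimality of $b_m$ gives, for every $j\in[p_m]$,
$$\lambda_m^2\ge4\sum_{h,r}\Big(\frac1n\sum_{i\in[n],\,\omega\in\Omega}\rho_i\,(v_{hr})_\omega\,\psi_h(X_{i,(\omega,j)})\Big)^2.$$
Average over $j$ and apply Lemma 6(d) with $w_{i\omega}=\rho_i(v_{hr})_\omega/n$. This yields $\lambda_m\gtrsim W/\sqrt{nd}$. With (10),
$$\lambda_m\|\vartheta_{m3}\|_2\gtrsim\sqrt{d/n}.\tag{12}$$

**Step Four: contradiction.** Let $G$ be $F_b$ with all entries outside slice 3 of mode $m$ set to zero. That slice of $F$ has size $O(\gamma)$, so Lemma 9 gives $\int\|G\|_F^2\lesssim\gamma^2$. Differentiating $Q$ along a rescaling of $\vartheta_{m3}$, and using (9) and (11), gives
$$\lambda_m\|\vartheta_{m3}\|_2=2\langle\epsilon-\Delta,T_G\rangle_n\lesssim\gamma\sqrt{K\ell}\,\sqrt{d/n}+K\gamma^2\le\{o(1)+C_3^{-1/2}\}\sqrt{d/n}.$$
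The implied constants do not depend on $C_3$, so this contradicts (12) for large $C_3$. Hence $\delta^2>\eta^2\gamma^2\gtrsim(nK^2)^{-2\kappa/(4\kappa+1)}$. $\blacksquare$
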